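\documentclass[envcountsame,envcountsect,runningheads,11pt]{llncs}
\usepackage[a4paper,margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\EXP}{\textsc{ExpTime}\xspace}
\newcommand{\EEXP}{2\textsc{ExpTime}\xspace}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\GA}{\mathrm{GHPDL}(\mA)}
\newcommand{\GL}{\mathrm{GHPDL}_0(\mL)}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\act}[1]{\mathsf{#1}}
\newenvironment{Definition}{\begin{definition}\em}{\end{definition}}

\title{Graded Automaton-Modal Operators in Hybrid PDL:
ExpTime, 2ExpTime or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Graded Automaton-Modal Operators in Hybrid PDL}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study the cost of counting, in Hybrid Propositional Dynamic Logic, the states reached by a regular program. Fix a finite set $\mA$ of test-free finite automata. A counted program may first do any regular computation with actions not occurring in $\mA$ and then run one automaton of $\mA$, from any of its states, for at least one step. We prove that, for every $\mA$ and with numbers in unary, satisfiability is ExpTime-complete, 2ExpTime-complete or undecidable, and that the case can be computed from $\mA$. If only a fixed finite set of programs may be counted, the upper bounds remain valid, but no computable classification exists. Namely, when each of these programs consists of words of a single length, satisfiability is ExpTime-complete or undecidable, and it is undecidable which, already for length two. It follows that no algorithm recognizes the acyclic sets of role inclusion axioms that can safely be combined with number restrictions on all roles.
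\end{abstract}


\section{Introduction}

Hybrid propositional dynamic logic (HPDL) adds names for states to PDL~\cite{FL79}. Its satisfiability problem is \EXP-complete~\cite{SV01}, and it can serve as a description logic with regular roles. Nguyen~\cite{Ng17} gave an optimal tableau procedure for it. The procedure replaces a program by automaton-modal operators $\dia{A,q}$, one for each state $q$ of an automaton $A$ for the program. His article closes by pointing to Graded HPDL, which can also count successors.

Counting the successors along a single edge does not increase the complexity~\cite{CEO09,Ng16}. In applications, however, one wants to count along paths: the direct and indirect parts of a device, the places where these parts are made, or the possible outputs of a loop. This easily leads to undecidability, as shown by Baader and Sattler~\cite{BS99} and Grandi~\cite{Gr03} for several sets of role constructors, and by Horrocks et al.~\cite{HST00} for hierarchies of transitive roles. For this reason, OWL forbids number restrictions on non-simple roles.

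Some paths can nevertheless be counted. Kazakov, Sattler and Zolin~\cite{KSZ07} call a set of role axioms {\em safe} if counting on all its roles keeps the logic decidable. They found both safe and unsafe hierarchies of transitive roles. Counting on transitive roles, or on the closure of a single role, was studied further in~\cite{KP09,GIJ17,GIJ18,GG20}. These results concern particular constructors or particular shapes of programs. We know of no criterion that applies to arbitrary regular programs.

In this article, we give such a criterion. For a finite set $\mA$ of test-free automata, we consider the logic $\GA$, in which the automaton-modal operators of $\mA$ can be graded. A counted program may enter an automaton at any of its states, possibly after a computation with other actions, and must run it for at least one step. Our main theorem says that $\GA$ is \EXP-complete, \EEXP-complete or undecidable. The case is determined by the presence of certain cycles in $\mA$, which can be checked effectively. The border does not follow the program constructors. For example, $(\sigma;\varrho)^+$ gives a decidable logic and $(\sigma;\varrho;\sigma)^+$ an undecidable one, although both programs denote transitive relations.

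The upper bounds apply in particular to the smaller logic $\GL$, in which only atomic programs and the members of a fixed finite set $\mL$ are counted. We show that these smaller logics cannot be classified effectively. For programs whose words have a single length we find the exact border of decidability, and this border encodes the periodicity problem for reversible Turing machines. As a consequence, safety is undecidable for acyclic sets of axioms $r\circ s\sqsubseteq t$.

The upper bounds come from an unravelling that identifies two paths only on account of a counting constraint or a nominal. We bound its treewidth by the size of a closure that generalizes the ``relevant successors'' of Guti\'errez-Basulto et al.~\cite{GIJ18}. As in~\cite{BS99,HST00,KSZ07}, undecidability comes from closing the squares of a periodically coloured grid by at-most restrictions.

Section~\ref{sec:prel} defines the logics and lists the results that we import. Section~\ref{sec:class} states the theorems and Section~\ref{sec:ex} applies them to examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} discusses what remains open.


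\section{Preliminaries}\label{sec:prel}

\subsection{Hybrid PDL with Graded Modalities}

We write $\sigma,\varrho$ for atomic programs (actions), of which there are infinitely many, $X$ for propositions and $a$ for nominals. Formulas and programs are given by
\[
\varphi ::= \top \mid X \mid a \mid \lnot\varphi \mid \varphi\land\varphi \mid \dia{\alpha}_{\geq k}\varphi ,
\qquad
\alpha ::= \sigma \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi? ,
\]
where $k\geq 1$ is written in unary. A regular language of words over actions is identified with a program defining it. Kripke models and the relations denoted by programs are as in PDL, and a nominal holds at exactly one state. A state satisfies $\dia{\alpha}_{\geq k}\varphi$ if at least $k$ of its $\alpha$-successors satisfy $\varphi$. We abbreviate $\dia{\alpha}_{\geq1}\varphi$ to $\dia{\alpha}\varphi$, $\lnot\dia{\alpha}\lnot\varphi$ to $[\alpha]\varphi$, and $\lnot\dia{\alpha}_{\geq2}\varphi$ to $\dia{\alpha}_{\leq1}\varphi$.

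A program is {\em counted} in a formula if it occurs in a modality with $k\geq2$. The logics below restrict only the counted programs.

An {\em ABox} is a non-empty finite set of assertions $a\!:\!\varphi$. It is {\em satisfiable} if, in some model, each $\varphi$ holds at the corresponding $a$. An assertion $\sigma(a,b)$ can be written as $a\!:\!\dia{\sigma}b$. By the complexity of a logic we mean that of ABox satisfiability.

\subsection{Graded Automaton-Modal Operators}

Let $\mA$ be a finite set of finite automata over actions, possibly nondeterministic, with disjoint sets of states and without $\varepsilon$-transitions. We write $p\sim q$ if the states $p$ and $q$ belong to the same automaton. By $L_q$ we denote the set of {\em non-empty} words accepted from $q$. Actions that do not occur in $\mA$ are called {\em auxiliary}.

\begin{Definition}
An {\em $\mA$-program} has the form
\[ (\gamma_1;L_{q_1})\cup\ldots\cup(\gamma_r;L_{q_r}), \]
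where $q_1\sim\ldots\sim q_r$ and each $\gamma_j$ is either absent or a program built from auxiliary actions and arbitrary tests. In the logic $\GA$, the counted programs are actions and $\mA$-programs.

Let $\mL$ be a finite set of regular languages of non-empty words over actions. In the logic $\GL$, the counted programs are actions and members of $\mL$.
\end{Definition}

If each member of $\mL$ is recognized by an automaton of $\mA$, then $\GL$ is a fragment of $\GA$. Unions over several states describe what remains to be counted after a part of a program has been executed. The prefixes $\gamma_j$ select the scope of a count. For instance, with an automaton for $\act{parent}^+$ one can write $\dia{\act{unit}^*;\act{member};\act{parent}^+}_{\geq5}X$, which counts the ancestors of all members of an organization together.

\subsection{Results Used in the Proofs}

\begin{description}
\item[(F1)] For a finite monoid $M$ and $r\geq2$, every sequence of more than $r^{9|M|}$ elements of $M$ contains more than $r$ consecutive non-empty blocks whose products are the same idempotent. This follows from Simon's factorization forests of height at most $9|M|$~\cite{Si90}.

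\item[(F2)] Emptiness of two-way alternating parity automata on the infinite binary tree is decidable in time exponential in a polynomial of the number of states and polynomial in the size of the transition table~\cite{Va98}.

\item[(F3)] Given a finite set $T$ and a partial function $f:T^2\to T$, it is undecidable whether some $g:\mathbb{Z}^2\to T$ satisfies $g(i,j)=f(g(i+1,j),g(i,j+1))$ for all $i,j$. This is Kari's theorem on deterministic tile sets~\cite{Ka92}.

\item[(F4)] Consider one-tape Turing machines whose step function is a bijection on the set of all configurations, consisting of a state, a head position and an arbitrary bi-infinite tape. It is undecidable whether such a machine is {\em periodic}, that is, whether a positive power of its step function is the identity. This is due to Kari and Ollinger~\cite{KO08}; see also~\cite{BKS16}.
\end{description}


\section{The Classification}\label{sec:class}

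\subsection{Relay Cycles}

An at-most restriction can force two paths to end in the same state. If the last edge of one of them is also an earlier edge of another counted path, then a further state can be shared, and so on. The following definition describes when this can be repeated.

\begin{Definition}
A {\em relay cycle} of $\mA$ is a sequence $(p_t,\sigma_t,q_t,u_t)$, with $t$ ranging over the integers modulo some $k\geq1$, where $p_t,q_t$ are states, $\sigma_t$ is an action and $u_t$ is a possibly empty word, such that
\[ \sigma_t\in L_{p_t},\qquad \sigma_tu_t\in L_{q_t},\qquad q_t\sim p_{t+1}, \]
and some $u_t$ is non-empty. Let $w_t=u_tu_{t+1}\ldots u_{t+k-1}$. The cycle is {\em local} if, for every $t$, only finitely many $m$ satisfy $\sigma_tw_t^m\in L_{p_t}$ or $\sigma_tw_t^mu_t\in L_{q_t}$.
\end{Definition}

Locality says that a count made in one round of the cycle does not see the corresponding positions of distant rounds.

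\subsection{The Trichotomy}

\begin{theorem}\label{thm:main}
Let $\mA$ be a finite set of finite automata over actions.
\begin{enumerate}
\item If $\mA$ has no relay cycle, then $\GA$ is \EXP-complete.
\item If $\mA$ has a relay cycle but no local one, then $\GA$ is \EEXP-complete.
\item If $\mA$ has a local relay cycle, then $\GA$ is undecidable.
\end{enumerate}
Given $\mA$, one can compute which case holds. The lower bounds hold already for single formulas without nominals and without numbers greater than~$2$.
\end{theorem}

As PDL is \EXP-hard~\cite{FL79}, the theorem follows from Lemma~\ref{lem:effective}, Corollaries~\ref{cor:upper} and~\ref{cor:undec}, and Lemma~\ref{lem:hard} of Section~\ref{sec:proofs}.

\subsection{Counting a Fixed Set of Programs}

The upper bounds of Theorem~\ref{thm:main} carry over to $\GL$. For programs over a single action, the resulting condition for decidability is exact.

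\begin{corollary}\label{cor:unary}
Let $K_1,\ldots,K_r$ be sets of positive integers that are ultimately periodic with period $\lambda$, and let $\mL$ consist of the languages $\{\sigma^k\mid k\in K_i\}$. Then $\GL$ is decidable iff, whenever $k\in K_i$ and $k\geq2$, we have $k+j\lambda\in K_i$ for all large~$j$.
\end{corollary}

With several actions the situation is different. Call $\mL$ {\em uniform} if each $L\in\mL$ consists of words of one length. Two words are {\em equivalent} if one can be turned into the other by repeatedly replacing a factor from some $L\in\mL$ by a word of the same $L$. A position $j\in\{0,\ldots,|w|\}$ of a word $w$ is {\em covered} if some word equivalent to $w$ has a factor from $\bigcup\mL$ that contains its $j$-th and $(j+1)$-th letters. The other positions, including $0$ and $|w|$, are {\em breaks}. A word is {\em linked} if it has no breaks except $0$ and $|w|$.

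\begin{theorem}\label{thm:uniform}
Let $\mL$ be uniform. If the linked words have bounded length, then $\GL$ is \EXP-complete. Otherwise it is undecidable. It is undecidable which case holds, even if each $L\in\mL$ consists of at most two words of length two.
\end{theorem}

We call a set of role inclusion axioms {\em safe} if satisfiability of $\mathcal{ALCQ}$-concepts w.r.t.\ TBoxes and these axioms is decidable when all roles may occur in number restrictions.

\begin{corollary}\label{cor:safe}
Safety is undecidable for finite sets of axioms $r\circ s\sqsubseteq t$ in which no role occurs both on a left-hand side and on a right-hand side.
\end{corollary}

These three statements are proved in Section~\ref{sec:fixed}.


\section{Illustrative Examples}\label{sec:ex}

We represent each program by its minimal deterministic automaton.

For $\sigma^*;\varrho$, the only one-letter word accepted from any state is $\varrho$, and no longer accepted word begins with $\varrho$. There is no relay cycle, so the logic is \EXP-complete. This covers programs such as $\act{hasPart}^*;\act{madeIn}$.

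For $(\sigma;\varrho)^+$, every relay cycle has $\sigma_t=\varrho$ and $u_t\in(\sigma\varrho)^*$, and $p_t=q_t$ is the state reached by $\sigma$. Such cycles exist, and all of them have $\sigma_tw_t^m\in L_{p_t}$ for every $m$. The logic is \EEXP-complete. The same reasoning applies to $\sigma^+$ and to $\varrho;\sigma^*$.

For $(\sigma;\varrho;\sigma)^+$, let $q$ be the initial state and $p$ the state reached by $\sigma\varrho$. Then $(p,\sigma,q,\varrho\sigma)$ is a relay cycle of length one. We have $\sigma(\varrho\sigma)^m\in L_p$ or $\sigma(\varrho\sigma)^{m+1}\in L_q$ only for $m=0$. The cycle is local and the logic is undecidable.

Finally, let $\mA$ consist of three automata, for $\sigma^+$, $\varrho^+$ and $(\sigma\cup\varrho)^+$. A relay cycle that uses the third automaton is not local. Any other relay cycle stays in one automaton, since $p_t$ and $q_t$ read the same letter, and is not local either. So the logic is decidable. In contrast, the single automaton for $\sigma^+\cup\varrho^+$, with initial state $q$, has the local relay cycle $(q,\sigma,q,\sigma),(q,\varrho,q,\varrho)$.


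\section{Proofs}\label{sec:proofs}

In the proofs of upper bounds, $\mA$ or $\mL$ is fixed and $\Gamma$ is an ABox of size $n$. Thus all numbers in $\Gamma$ are at most $n$. Subformulas include those inside tests.

\subsection{Free Models}

An {\em edge} of a model is a triple $(x,\sigma,y)$ such that $y$ is a $\sigma$-successor of $x$. Paths are sequences of consecutive edges and may have length $0$. The {\em inner} states of a path are those at positions other than the first and the last. A state is {\em named} if it is denoted by a nominal of $\Gamma$. A path is {\em rooted} if it starts at a named state.

For each subformula $\theta=\dia{\alpha}_{\geq k}\chi$ of $\Gamma$, fix a polynomial-size automaton for $\alpha$ over actions and tests, with one initial state $r_\theta$. Its runs in a model go through pairs $(y,r)$ of a state of the model and a state of the automaton. An action moves along an edge, and a test is checked at the current state. A path {\em matches} $\alpha$ if it is traversed by an accepting run from $r_\theta$.

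Given a model, well-order its states. Let $W(y,\theta,r)$ consist of the first $n$ states satisfying $\chi$ at which an accepting run from $(y,r)$ ends, or of all of them if there are fewer. The set of reachable ends can only shrink along a run, so:
\begin{description}
\item[(W)] If $z\in W(x,\theta,r)$ and an accepting run from $(x,r)$ to $z$ passes through $(y,r')$, then $z\in W(y,\theta,r')$.
\end{description}
Let $W(y)=\bigcup_{\theta,r}W(y,\theta,r)$, and let $D$ be $n$ times the number of pairs $(\theta,r)$. Then $|W(y)|\leq D$, and $D$ is polynomial in $n$.

\begin{Definition}
Let $\theta=\dia{\alpha}_{\geq k}\chi$ be a subformula of $\Gamma$ with $k\geq2$ and $\alpha$ not an action. A path from $x$ is {\em $\theta$-tight} if it matches $\alpha$, its end satisfies $\chi$, and at most $n$ $\alpha$-successors of $x$ satisfy $\chi$. It is {\em tight} if it is $\theta$-tight for some $\theta$.

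A {\em swap} replaces a $\theta$-tight factor of a rooted path by a $\theta$-tight path with the same start and end. A {\em jump} replaces a prefix that ends at a named state by any rooted path ending at that state.

A model is {\em free} if every state is the end of a rooted path and any two rooted paths with the same end are connected by swaps and jumps.
\end{Definition}

Tight paths are non-empty. By (W), the end of a tight path belongs to $W(y)$ for every state $y$ on it.

\begin{lemma}\label{lem:free}
If $\Gamma$ is satisfiable, then it has a countable free model of out-degree at most~$D$.
\end{lemma}

\begin{proof}
Take a model of $\Gamma$. For all $y,\theta,r$ and $z\in W(y,\theta,r)$, choose a shortest accepting run from $(y,r)$ to $z$, and mark its first step if that step is an edge. Delete all unmarked edges. We claim, by induction on subformulas, that their truth values do not change. Consider $\theta=\dia{\alpha}_{\geq k}\chi$. No new $\alpha$-successors arise. By (W) and induction on the length of a shortest run, each $z\in W(y,\theta,r)$ is still reached from $(y,r)$. Since $k\leq n$, the claim follows. We obtain a model $\mM$ of $\Gamma$ with out-degree at most $D$.

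Swaps and jumps generate an equivalence relation on the rooted paths of $\mM$. It preserves ends and is compatible with appending edges. Let the states of $\mU$ be its classes, and let $f([\pi])$ be the end of $\pi$. For each $\sigma$-edge $e$ leaving $f([\pi])$, put a $\sigma$-edge from $[\pi]$ to $[\pi e]$. Interpret propositions and the nominals of $\Gamma$ by their preimages under $f$. Thanks to jumps, a named state has exactly one preimage. Every path of $\mM$ from $f(x)$ has a unique lift starting at $x$.

We show by induction that $x$ and $f(x)$ satisfy the same subformulas. Consider $\theta=\dia{\alpha}_{\geq k}\chi$. By the hypothesis for tests and for $\chi$, $f$ maps the $\alpha$-successors of $x$ satisfying $\chi$ onto those of $f(x)$. This suffices if $k=1$ or $f(x)$ has more than $n$ such successors. If $\alpha$ is an action, the map is injective by uniqueness of lifts. In the remaining case, two successors with the same image are the ends of lifts of two $\theta$-tight paths with the same start and end. A swap identifies them, so the map is again injective.

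The same argument shows that a path of $\mU$ is $\theta$-tight iff its image is. Hence swaps and jumps lift to $\mU$. The lift of a rooted path $\pi$ ends at $[\pi]$, so $\mU$ is free.
\qed
\end{proof}

\subsection{Complexity Analysis}

Write $z\rhd z'$ if $z$ is an inner state of a tight path that ends at $z'$. In this case $z'\in W(z)$. The {\em closure} of a set of states consists of all states reachable from it by zero or more $\rhd$-steps. The {\em spread} of a model is the supremum of the sizes of the closures of single states.

\begin{lemma}\label{lem:tw}
A free model of spread at most $c$ has treewidth at most $c(n+D+1)$.
\end{lemma}

\begin{proof}
Add a root $\star$ with edges to the named states. Say that $y$ {\em dominates} $z$ if every path from $\star$ to $z$ visits $y$. Domination is the ancestor relation of a tree, the dominator tree. For each edge from $x$ to $z$, the parent of $z$ in this tree dominates $x$.

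Let $S(\star)$ be the closure of the named states. For a state $y$, let $S(y)$ be the closure of the named states together with $\{y\}\cup W(y)$. These sets have size at most $c(n+D+1)$. We first establish two invariants.
\begin{enumerate}
\item[(i)] All rooted paths to a state $z$ have the same last state in $S(y)$.
\item[(ii)] If that state is $y$ and $z\neq y$, then all of them leave the last occurrence of $y$ by the same edge.
\end{enumerate}
By freeness, it suffices to consider one swap or jump. A jump changes only the part before a state of $S(y)$, and so does a swap whose factor ends in $S(y)$. If the factor ends outside $S(y)$, then neither it nor its replacement has an inner state in $S(y)$, because $S(y)$ is closed. Moreover, it does not start at $y$, because $W(y)\subseteq S(y)$. This proves (i) and (ii).

We use the dominator tree as the decomposition tree. The bag of $y$ contains $y$ and its parent. In addition, for each edge from $x$ to $z$ such that $x$ is not the parent of $z$, we put $z$ into all bags on the tree path between $x$ and $z$. This is a tree decomposition. It remains to show that $z\in S(y)$ for every $y\neq z$ on such a tree path.

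Suppose that $z\notin S(y)$, and let $d$ be the parent of $z$. Then $d$ dominates $y$, and $y$ dominates $x$. Let $v$ be the state given by (i). It dominates $z$ and differs from $z$, so it dominates $d$. In particular, $d$ and $y$ differ from $\star$. Take a rooted path $\pi$ to $x$ without repeated states, avoiding $z$ if possible, and extend it by the edge to $z$. The states $v,d,y$ occur on $\pi$ in this order. Since $y\in S(y)$ and $v$ is the last state in $S(y)$, we get $v=d=y$.

Thus $d$ lies on the tree path between $x$ and $z$. So $z$ does not dominate $x$, and $\pi$ avoids $z$. As $x\neq d$, some state $v'\neq z$ follows $d$ on $\pi$. By (ii), $v'$ dominates $z$, and hence it dominates $d$. Then $v'$ also occurs before $d$ on $\pi$, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:aut}
There is an algorithm that, given $\Gamma$ and $b$, runs in time $2^{\poly(n,b)}$, accepts if $\Gamma$ has a countable model of treewidth at most $b$, and rejects if $\Gamma$ is unsatisfiable.
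\end{lemma}

\begin{proof}
We use $2(b+1+n)(D+1)$ {\em names}. A {\em code} labels each node $v$ of the infinite binary tree with:
\begin{itemize}
\item sets $C_v\subseteq B_v$ of names, and a set of edges between names in $C_v$;
\item for each $i\in C_v$, a set of subformulas {\em claimed} for $i$;
\item for each $i\in B_v\setminus C_v$, an {\em $i$-arrow} to one neighbour of $v$.
\end{itemize}
A code describes a model. A state with name $i$ is a maximal connected set of nodes $v$ with $i\in C_v$, tagged with $i$. Edges, propositions and nominals are read from the labels. We impose three conditions.
\begin{description}
\item[(C1)] The claims for $i$ agree at adjacent nodes that have $i$ in $C$, and they respect $\top,\lnot,\land$. Each nominal $a$ of $\Gamma$ is claimed for exactly one name, the same at all nodes. If $a\!:\!\varphi\in\Gamma$, then $\varphi$ is claimed for that name.

\item[(C2)] If $v,v'$ are adjacent and $i\in(B_v\cap B_{v'})\setminus(C_v\cap C_{v'})$, then the $i$-arrow of one of them points to the other.

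\item[(C3)] Let $\theta=\dia{\alpha}_{\geq k}\chi$ and $i\in C_v$. A {\em walk} simulates an accepting run for $\alpha$ from the name $i$ at $v$. It follows recorded edges, moves in the tree while its current name stays in $C$, evaluates tests by the claims, and ends at a name for which $\chi$ is claimed. Let $J$ be the set of names at which walks end. If $\theta$ is claimed for $i$, then $|J|\geq k$. Otherwise $|J|<k$, and every walk that ends at a name $j$ visits only nodes having $j$ in $B$.
\end{description}

Suppose that a code satisfies these conditions. By (C2), a connected set of nodes having $j$ in $B$ meets at most one state with name $j$. Indeed, a shortest tree path between two such states would need an arrow for each of its edges, while only its inner nodes have $j$-arrows. It follows by induction that exactly the claimed subformulas are true. In (C3), different names give different states, and in the second case each name in $J$ gives only one successor. So $\Gamma$ is satisfiable.

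Conversely, take a countable model of treewidth at most $b$. By duplicating bags and adding empty ones, arrange its decomposition on the binary tree. Add the named states to all bags, obtaining the sets $C_v$. Let $B_v=C_v\cup\bigcup_{y\in C_v}W(y)$. If $z\in W(y)$, then by (W) there is a path from $y$ to $z$ with $z\in W(y')$ for all its states $y'$. Hence the nodes having $z$ in $B$ form a connected set. Assign names from the root downwards, so that different states in the same or adjacent sets $B_v$ have different names. Let each arrow point towards the nodes having its state in $C$, record all edges, and claim the true subformulas. Then (C1) and (C2) hold.

For (C3), let $x\in C_v$. If $\theta$ holds at $x$, then $W(x,\theta,r_\theta)\subseteq B_v$ provides $k$ different names. Otherwise this set has fewer than $k$ elements and contains all $\alpha$-successors of $x$ satisfying $\chi$. By (W), every walk to such a successor stays among the nodes having it in $B$.

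The existence of a walk that ends at $j$, with or without visiting a node that lacks $j$ in $B$, is a reachability test with $\poly(n,b)$ states. Non-existence is the dual test. A two-way alternating parity automaton visits every node, guesses the sets $J$ in its transition and launches these tests. It checks (C1) and (C2) by looking at neighbours. It has $\poly(n,b)$ states and a transition table of size $2^{\poly(n,b)}$, so (F2) applies.
\qed
\end{proof}

Lemmas~\ref{lem:free}--\ref{lem:aut} give the following.

\begin{corollary}\label{cor:spread}
If the free models of out-degree at most $D$ have spread at most $\poly(n)$, then the logic is in \EXP. If they have spread at most $2^{\poly(n)}$, then it is in \EEXP.
\end{corollary}

\subsection{Upper Bounds}

Let $\mu$ map each word over the actions of $\mA$ to the relation it induces on the states of $\mA$, and let $M$ be the resulting finite monoid. Let $F_q\subseteq M$ consist of the relations that link $q$ to an accepting state. A non-empty word $w$ is in $L_q$ iff $\mu(w)\in F_q$.

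Consider a relay cycle for which $e=\mu(w_0)$ is idempotent. For $0\leq t\leq k$, put $g_t=\mu(u_0\ldots u_{t-1})$ and $h_t=\mu(u_t\ldots u_{k-1})$. For $m\geq2$ and $t<k$ we have $\mu(w_t^m)=h_teg_t$ and $\mu(w_t^mu_t)=h_teg_{t+1}$. So the cycle is local iff
\begin{equation}\label{eq:local}
\mu(\sigma_t)\,h_t\,e\,g_t\notin F_{p_t}
\quad\text{and}\quad
\mu(\sigma_t)\,h_t\,e\,g_{t+1}\notin F_{q_t}
\qquad\text{for all } t<k .
\end{equation}

\begin{lemma}\label{lem:effective}
It is decidable whether $\mA$ has a relay cycle, and whether it has a local one.
\end{lemma}

\begin{proof}
Repeating a (local) relay cycle several times gives a (local) relay cycle. So we may require $\mu(w_0)$ to be an idempotent $e$. For each $e$, consider the finite graph of triples $(p,g,h)$. It has an edge from $(p_t,g_t,h_t)$ to $(p_{t+1},g_{t+1},h_{t+1})$ if some $\sigma_t,q_t,u_t$ satisfy the three conditions on a step of a relay cycle, $g_{t+1}=g_t\mu(u_t)$ and $h_t=\mu(u_t)h_{t+1}$. This depends only on $\mu(u_t)$. We search for a path from some $(p,1,e)$ to $(p,e,1)$ in which some $u_t$ can be chosen non-empty. For local cycles, we also require~\eqref{eq:local} on each edge.
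\qed
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\Gamma$ be an ABox of $\GA$, and let $z_0\rhd\ldots\rhd z_N$ be pairwise distinct unnamed states of a free model. If $\mA$ has no relay cycle, then $N\leq|\mA|+1$. If $\mA$ has no local relay cycle, then $N\leq\poly(n)$.
\end{lemma}

\begin{proof}
A {\em step} from $z$ to $z'$ consists of an edge $(y,\sigma,z)$ that ends a tight path, and a possibly empty path from $z$ to $z'$, such that the edge followed by this path is a suffix of a second tight path. Let $u$ be the label of the path from $z$ to $z'$. The last action of an $\mA$-program is not auxiliary. So, in both tight paths, $\sigma$ is read by an automaton of $\mA$, say from the states $p$ and $q$, respectively. Then $\sigma\in L_p$ and $\sigma u\in L_q$. Every $L_p$-successor of $y$ is a successor, under the counted program, of the start of the first tight path. The same holds for $q$ and the second path. Hence there are subformulas $\chi,\chi'$ of $\Gamma$ such that:
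\begin{description}
\item[($*$)] $z$ satisfies $\chi$, and at most $n$ $L_p$-successors of $y$ do;\\
$z'$ satisfies $\chi'$, and at most $n$ $L_q$-successors of $y$ do.
\end{description}

Let $\pi_i$ be a tight path witnessing $z_{i-1}\rhd z_i$. Fix $i$ with $1\leq i<N$. Take two rooted paths to $z_i$, one ending with $\pi_i$ and the other with the part of $\pi_{i+1}$ up to its inner occurrence of $z_i$. They are connected by swaps and jumps. As $z_i$ is unnamed, only a swap of a suffix can change the last edge. Thus there are edges $e_0,\ldots,e_l$ into $z_i$ such that $e_0$ ends $\pi_i$, the path $\pi_{i+1}$ enters $z_i$ by $e_l$, and for each $j\geq1$ both $e_{j-1}$ and $e_j$ end $\theta_j$-tight paths for some $\theta_j$.

Each of $e_0,\ldots,e_{l-1}$ gives a step from $z_i$ to $z_i$ with the empty word. The edge $e_l$ gives a step from $z_i$ to $z_{i+1}$ with a non-empty word. Call these steps {\em stage $i$}, and concatenate all stages. The second tight path of each step and the first tight path of the next step belong to the same subformula. So the associated tuples $(p_t,\sigma_t,q_t,u_t)$ satisfy $q_t\sim p_{t+1}$.

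If stages $i<j$ begin with states $p$ of the same automaton, then stages $i,\ldots,j-1$ form a relay cycle. This proves the first assertion.

For the second, let $r=n|M|(2n+2)$ and suppose that $N-1>|\mA|(r^{9|M|}+1)$. Cut the sequence at the beginnings of the stages that start in the most frequent automaton. Between the cuts there are more than $r^{9|M|}$ consecutive relay cycles. By (F1), some of them can be grouped into more than $r$ consecutive blocks whose words have the same idempotent image $e$. Each block is a relay cycle and so violates~\eqref{eq:local} at one of its steps $t$. If the first condition fails, mark the state $z$ of that step and give the block the signature $(g_t,\chi)$. Otherwise mark $z'$ and give it the signature $(g_{t+1},\chi')$.

There are at most $n|M|$ signatures, so $2n+3$ blocks have the same signature $(g,\psi)$. Choose $n+2$ pairwise non-adjacent blocks among them. Their marked states are distinct and satisfy $\psi$. Let $(y,\sigma_t,z)$ be the edge of the violating step of the first chosen block. Follow this edge and then the paths of the steps, up to the marked state of any later chosen block. The label of this path has image $\mu(\sigma_t)h_teg$. By the violation of~\eqref{eq:local}, all $n+1$ later marked states are $L_{p_t}$-successors of $y$ in the first case, and $L_{q_t}$-successors in the second. This contradicts~($*$).
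\qed
\end{proof}

\begin{corollary}\label{cor:upper}
$\GA$ is in \EXP if $\mA$ has no relay cycle, and in \EEXP if $\mA$ has no local relay cycle.
\end{corollary}

\begin{proof}
Let $N$ be the bound of Lemma~\ref{lem:chain}. Each state in the closure of $z$ is reached by a $\rhd$-chain without repetitions. Considering the part after its last named state, if any, we see that it is reached in at most $N+1$ steps from $z$ or from a named state. Each state has at most $D$ $\rhd$-successors. So the spread is at most $(n+1)(D+1)^{N+1}$, and Corollary~\ref{cor:spread} applies.
\qed
\end{proof}

\subsection{Lower Bounds}

The following notion serves for all our undecidability results.

\begin{Definition}
A {\em scheme} for a logic consists of a finite graph $H$ and a finite set of rules. The edges of $H$ are labelled by actions, and some of them are declared {\em heavy}. A {\em rule} is a pair of paths of $H$, its {\em sides}, with the same start $\kappa$, the same end $\kappa'$ and the same number of heavy edges. Each rule comes with a test-free program $\alpha$ that may be counted in the logic. We require that the labels of both sides are words of $\alpha$, and that only finitely many paths from $\kappa$ to $\kappa'$ are labelled by words of $\alpha$.

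Paths of $H$ are {\em equivalent} if they are connected by replacing factors according to the rules, in either direction. A path with $N$ heavy edges is {\em linked} if, for each $0<j<N$, some equivalent path has a factor that is a side of a rule and contains its $j$-th and $(j+1)$-th heavy edges.
\end{Definition}

\begin{lemma}\label{lem:grid}
If a logic has a scheme whose linked paths contain arbitrarily many heavy edges, then it is undecidable.
\end{lemma}

\begin{proof}
Fix a vertex $\kappa_0$ at which linked paths with arbitrarily many heavy edges start. Let $m$ exceed the number of heavy edges on each of the finitely many paths mentioned in the requirement on rules.

Given $(T,f)$ as in (F3), we use {\em colours} $X_{\kappa,c}$, for vertices $\kappa$ and $c\in\mathbb{Z}_m^2$, and {\em tiles} $Y_d$, for $d\in T$. The axioms say that each state has exactly one colour and one tile, and that $X_{\kappa,c}\land Y_d$ implies:
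\begin{itemize}
\item $\dia{\sigma}(X_{\kappa',c}\land Y_d)$, for each edge $(\kappa,\sigma,\kappa')$ that is not heavy;
\item $\bigvee_{f(d',d'')=d}\big(\dia{\sigma}(X_{\kappa',c+(1,0)}\land Y_{d'})\land\dia{\sigma}(X_{\kappa',c+(0,1)}\land Y_{d''})\big)$, for each heavy edge $(\kappa,\sigma,\kappa')$;
\item $\dia{\alpha}_{\leq1}X_{\kappa',c'}$, for each rule from $\kappa$ to $\kappa'$ with program $\alpha$ and each $c'$.
\end{itemize}
Let $\varphi$ say that $X_{\kappa_0,(0,0)}$ holds and that the axioms hold at all states reachable by the actions of $H$.

Suppose that $g$ solves $(T,f)$. Take the states $(\kappa,i,j)$ with $(i,j)\in\mathbb{Z}^2$, coloured modulo $m$ and carrying the tile $g(i,j)$. A heavy edge of $H$ gives two edges, increasing $i$ or $j$ by one. Any other edge keeps $(i,j)$. For a rule from $\kappa$ to $\kappa'$ with program $\alpha$, the $\alpha$-paths from $\kappa$ to $\kappa'$ have displacements in $\{0,\ldots,m-1\}^2$. Hence the at-most restrictions hold, and $\varphi$ is satisfiable.

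Conversely, take a model of $\varphi$. At each state, fix a true disjunct and witnesses for the diamonds of each edge. A path $\pi$ from $\kappa_0$ with $N$ heavy edges and a word $\delta\in\{0,1\}^N$ now determine a path in the model: at the $j$-th heavy edge, the $j$-th letter of $\delta$ selects one of the two witnesses. Let $s(\pi,\delta)$ be its end. By the at-most restrictions, $s(\pi,\delta)$ does not change if we replace a side of a rule by the other side. Nor does it change if we permute the letters of $\delta$ that belong to one such factor. Hence, for linked $\pi$, any two adjacent letters can be exchanged, and $s(\pi,\delta)$ depends only on the number of ones in $\delta$.

For $|\delta|\leq N$, let $d(\delta)$ be the tile reached after the first $|\delta|$ heavy edges of $\pi$. We have $d(\delta)=f(d(\delta0),d(\delta1))$ when $|\delta|<N$. By downward induction on $|\delta|$, the tile $d(\delta)$ depends only on the numbers $i$ and $j$ of zeros and ones in $\delta$. This solves $(T,f)$ on the triangle $i,j\geq0$, $i+j\leq N$. As $N$ is unbounded, compactness gives a solution on $\mathbb{Z}^2$.
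\qed
\end{proof}

\begin{corollary}\label{cor:undec}
If $\mA$ has a local relay cycle, then $\GA$ is undecidable.
\end{corollary}

\begin{proof}
Rotate the cycle so that $u_0$ is non-empty, and let $\act{s}$ be an auxiliary action. The graph $H$ contains a simple cycle labelled $u_0\ldots u_{k-1}$. Let $z_t$ be the vertex at which $u_t$ starts. For each $t$ modulo $k$, add a vertex $y_t$ and the edges $(y_t,\sigma_t,z_t)$ and $(y_t,\act{s},y_{t+1})$. The heavy edges are all $(y_t,\sigma_t,z_t)$, the first edge of $u_0$, and $(y_0,\act{s},y_1)$.

The $t$-th rule consists of the paths from $y_t$ to $z_{t+1}$ labelled $\sigma_tu_t$ and $\act{s}\,\sigma_{t+1}$. Its program is
\[ \alpha_t=L_{q_t}\cup(\act{s};L_{p_{t+1}}). \]
Apart from possibly a single edge, the paths from $y_t$ to $z_{t+1}$ labelled by words of $\alpha_t$ have labels $\sigma_tw_t^mu_t$ or $\act{s}\,\sigma_{t+1}w_{t+1}^m$. By locality, there are finitely many. So we have a scheme.

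The path from $y_0$ labelled $\sigma_0w_0^{N-1}$ has $N$ heavy edges. For $0<j<N$, it is equivalent to the path labelled $\act{s}^{k(j-1)}\sigma_0w_0^{N-j}$, whose factor $\sigma_0u_0$ contains the $j$-th and $(j+1)$-th heavy edges. Thus it is linked, and Lemma~\ref{lem:grid} applies.
\qed
\end{proof}

A cycle that is not local can still be traversed polynomially many times, with a new proposition for each depth. Kazakov and Pratt-Hartmann~\cite{KP09} use depth markers in a related way on transitive frames.

\begin{lemma}\label{lem:hard}
If $\mA$ has a relay cycle, then $\GA$ is \EEXP-hard.
\end{lemma}

\begin{proof}
Assume that $u_0$ is non-empty, extend the indices periodically and define $\alpha_t$ as above. We first build shared arrays with $2^m$ entries. All axioms are imposed at all reachable states.

A state carries an {\em address} $x=x_0\ldots x_{m-1}$, given by $m$ propositions, and at most one {\em value} $Y_d$. Let $N=mk$ and $\ell_t=|u_0\ldots u_{t-1}|$. We use further propositions $Z_0,\ldots,Z_{\ell_N}$, $H_0,\ldots,H_N$ and $\mathit{Bit}$. Put $\psi_t^x=Z_{\ell_t}\land(\mathit{Bit}\leftrightarrow x_j)$ if $t=jk+1$, where $x_j$ is read as a truth constant, and $\psi^x_t=Z_{\ell_t}$ otherwise. A state with $H_t$, address $x$ and value $Y_d$ must meet the following requirements.
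\begin{itemize}
\item If $t<N$, it satisfies $\dia{\sigma_t}(\psi_t^x\land\dia{u_t}\psi_{t+1}^x)$, $\dia{\alpha_t}_{\leq1}\psi_{t+1}^x$ and $\dia{\act{s}}H_{t+1}$, and its $\act{s}$-successors have the same address and value.
\item If $t=N$, it satisfies $\dia{\sigma_N}(\psi_N^x\land Y_d)$.
\end{itemize}
Each $\psi_t^x$ depends on at most one bit of $x$, so the axioms have polynomial size. A {\em probe} is a state with $H_0$ and a value. For a program $\gamma$ over auxiliary actions, let
\[ \mathit{share}(\gamma)=\dia{\gamma;L_{p_0}}_{\leq1}Z_0 . \]

{\em If a state satisfies $\mathit{share}(\gamma)$, then any two probes among its $\gamma$-successors with the same address have the same value.} To see this, choose an $\act{s}$-path through $H_0,\ldots,H_N$ from each probe. Let $z_t$ and $z'_t$ be witnesses of the diamonds $\dia{\sigma_t}$ on the two paths. The at-most restrictions imply that $z_{t+1}$ is the only $u_t$-successor of $z_t$ satisfying $\psi_{t+1}^x$, and likewise for $z'_{t+1}$. By $\mathit{share}(\gamma)$ we have $z_0=z'_0$. Hence $z_N=z'_N$, and this state has only one value.

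Conversely, consider a group of probes whose values are a function of their addresses. Add a tree whose branches are labelled $u_0\ldots u_{N-1}$ and which forks in two at the first edge of each $u_{jk}$. Let $Z_\ell$ mark depth $\ell$, let $\mathit{Bit}$ record the last fork, and let the leaf of branch $x$ carry the value for $x$. Give each probe its own $\act{s}$-path. The $t$-th state of this path gets one $\sigma_t$-edge, to the node of depth $\ell_t$ on the branch given by the address. The axioms then hold, and $\mathit{share}(\gamma)$ holds wherever all $\gamma$-successors are probes of one group.

Now fix an alternating Turing machine for a \EEXP-hard language that always halts and uses $2^m$ cells, with $m$ polynomial in the input length~\cite{CKS81}. We may assume that every configuration has two successors, a halting configuration being its own successor. Cell $x$ of the $i$-th successor is a function $f_i$ of the cells $x-1,x,x+1$, with addresses modulo $2^m$. With auxiliary actions $\act{d},\act{c}_1,\act{c}_2,\act{r}_0,\act{r}_1,\act{r}_2$, a formula of polynomial size expresses the following.
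\begin{itemize}
\item Each {\em configuration state} has $\act{d}^m$-successors, its {\em cells}, with all $2^m$ addresses. Each cell shows a triple $(d_{-1},d_0,d_1)$ of cell contents.
\item A cell with address $x$ has, for $j=-1,0,1$, an $\act{r}_0$-successor that is a probe with address $x+j$ and value $Y_{d_j}$. For $i=1,2$, it has an $\act{r}_i$-successor that is a probe with address $x$ and value $Y_{f_i(d_{-1},d_0,d_1)}$.
\item Each configuration state satisfies $\mathit{share}\big((\act{d}^m;\act{r}_i)\cup(\act{c}_i;\act{d}^m;\act{r}_0)\big)$ for $i=1,2$.
\item Each configuration state has a $\act{c}_1$- or a $\act{c}_2$-successor that is a configuration state, and has both if one of its cells shows a universal state. No cell shows a rejecting state.
\item The current state is a configuration state whose cells show the initial configuration.
\end{itemize}
If the cells of a configuration state show a configuration, then by the italicized statement the cells of a $\act{c}_i$-successor show its $i$-th successor. So a model yields an accepting strategy. Conversely, an accepting strategy yields a tree in which the $\act{r}_i$-probes of a configuration and the $\act{r}_0$-probes of its $\act{c}_i$-child, if present, form one group. The $\act{r}_0$-probes of the root form another group. The groups are disjoint, and adding an array for each gives a model.
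\qed
\end{proof}

\subsection{Fixed Sets of Programs}\label{sec:fixed}

\begin{proof}[of Corollary~\ref{cor:unary}]
Suppose that the condition holds, and let $\mA$ consist of the minimal deterministic automata for $\mL$. In a relay cycle, take $t$ with $u_t$ non-empty. Let $q_t$ be reached by $\sigma^l$ in the automaton for $K_i$. Then $k=l+1+|u_t|$ belongs to $K_i$ and $k\geq2$. So $\sigma w_t^mu_t\in L_{q_t}$ for all large multiples $m$ of $\lambda$. No relay cycle is local, and Corollary~\ref{cor:upper} applies.

If the condition fails for $k\in K_i$, then only finitely many elements of $K_i$ are congruent to $k$ modulo $\lambda$. Take a cycle of $\lambda$ heavy $\sigma$-edges, with a rule $(\pi,\pi)$ for each path $\pi$ of length $k$. This is a scheme in which every path of length at least $k$ is linked.
\qed
\end{proof}

From now on, $\mL$ is uniform. If $|w'|$ is a break of $w=w'w''$, then no replacement ever crosses it. This has the following consequence.
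\begin{description}
\item[(B)] The breaks of $w$ are then those of $w'$ and those of $w''$. In particular, the factor between two consecutive breaks is linked.
\end{description}

\begin{lemma}\label{lem:uniform}
If all linked words have length at most $K$, where $K\geq1$, then $\GL$ is in \EXP.
\end{lemma}

\begin{proof}
By (B), consecutive breaks are at most $K$ apart. Let $w=vv'$ and let $j\geq|v|+K$ be a position of $w$. Then $w$ has a break between $|v|$ and $j$, which is also a break of $v'$. Applying (B) there to both words, we see that whether $j$ is a break depends only on $v'$.

Consider a free model of out-degree at most $D$. Call a state {\em near} if it is the end of a rooted path of length less than $K$. Let $z_0\rhd\ldots\rhd z_N$ be states that are not near. Let $\rho$ be the path through $z_0,\ldots,z_N$ made of the final parts of the witnessing tight paths, and let $\pi$ be a rooted path to $z_0$. We claim that, in the label of $\pi\rho$, all positions on $\rho$ except the last are covered.

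Take a position at or after $z_i$ and before $z_{i+1}$, and count positions from the end. By freeness, swaps and jumps in the prefix up to $z_i$ turn $\pi\rho$ into a path that contains the whole tight path witnessing $z_i\rhd z_{i+1}$. In that path our position is covered. Swaps produce equivalent labels. Jumps change only a prefix that ends at least $K$ edges before $z_i$. By the first paragraph, neither affects whether the position is covered. This proves the claim, and hence $|\rho|\leq K$.

Words of $\bigcup\mL$ are linked, so tight paths have length at most $K$. Cutting an arbitrary $\rhd$-chain after its last near state, we see that the closure of $z$ lies within distance $3K$ from $z$ and the named states. The spread is at most $(n+1)(D+1)^{3K}$, and Corollary~\ref{cor:spread} applies.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:uniform}]
The bounded case follows from Lemma~\ref{lem:uniform}. In the unbounded case, apply Lemma~\ref{lem:grid} to the graph with one vertex and a heavy loop for each action in $\mL$. The rules are all pairs of words from the same $L\in\mL$.

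For the last assertion, take a machine as in (F4). For each tape symbol $d$ and state $q$, introduce a {\em left} letter $d^-$, a {\em right} letter $d^+$ and a {\em head} letter $(q,d)$. Suppose that in state $q$, reading $d$, the machine writes $d_1$ and enters $q_1$. For each tape symbol $c$, put into $\mL$ the language
\[
\{(q,d)\,c^+,\ d_1^-\,(q_1,c)\},\quad
\{c^-\,(q,d),\ (q_1,c)\,d_1^+\}\quad\text{or}\quad
\{(q,d)\,c^+,\ (q_1,d_1)\,c^+\},
\]
according to whether the head moves right, moves left or stays. We show that the linked words have bounded length iff the machine is periodic.

Suppose that a head or right letter is followed by a head or left letter. This pair is not in $\bigcup\mL$, and replacements on either side preserve its description. So the position between the two letters is a break. The same holds for a left letter followed by a right letter. Hence a linked word of length at least two consists of left letters, one head letter and right letters, in this order. It describes a part of a configuration. If the rest of the tape is fixed arbitrarily, each replacement is a forward or backward step of the machine.

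If the $m$-th power of the step function is the identity, then every orbit has at most $m$ configurations. At most $2m$ positions are covered, so linked words have length at most $2m+1$.

Suppose next that there is a bound on the number of cells visited in any run. Then the forward orbits have bounded size. By injectivity they are cycles, so the machine is periodic. Thus a machine that is not periodic has finite runs visiting arbitrarily many cells. Take the word describing the first configuration of such a run on the visited cells and one more cell to the right. All positions between visited cells are covered. By (B), there are arbitrarily long linked words.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:safe}]
Take the set $\mL$ just constructed. For each $L\in\mL$, introduce a new role $t_L$ and the axioms $\sigma\circ\varrho\sqsubseteq t_L$ for $\sigma\varrho\in L$.

If the machine is not periodic, write the axioms of Lemma~\ref{lem:grid} as a TBox, with $t_L$ in place of $L$. The proof of that lemma still applies, because $t_L$ contains $L$ in every model and can be taken equal to $L$ in the model built from $g$. So the role axioms are not safe.

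Suppose that the machine is periodic. Let $L'=L\cup\{t'_Lt''_L\}$, with two new actions for each $L$, and let $\mL'=\{L'\mid L\in\mL\}$. An occurrence of a new letter that is not part of a factor $t'_Lt''_L$ can never take part in a replacement, so it has a break on each side. In an $\mL'$-linked word of length at least two, replace each factor $t'_Lt''_L$ by a fixed word of $L$. This turns $\mL'$-replacements into $\mL$-replacements at the same positions, so the result is $\mL$-linked. Hence $\mathrm{GHPDL}_0(\mL')$ is decidable by Lemma~\ref{lem:uniform}.

Translate a concept and a TBox by replacing $t_L$ with $L'$ and imposing the TBox under $[\beta^*]$, where $\beta$ is the union of the translations of all roles in the input and in the axioms. A model of the translation gives a model of the input by interpreting $t_L$ as $L'$ on the $\beta^*$-reachable states. Conversely, a model of the input gives a model of the translation by subdividing each $t_L$-edge into a $t'_L$-edge and a $t''_L$-edge. So the role axioms are safe.
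\qed
\end{proof}


\section{Concluding Remarks}\label{sec:conc}

Relay cycles determine the complexity of HPDL with graded automaton-modal operators for every finite set of test-free automata. In both decidable cases, a satisfiable ABox has a model of computably bounded treewidth. Writing numbers in binary does not move the border of decidability, but adds one exponential to our upper bounds.

For the logics $\GL$ we have a general sufficient condition for decidability, exact conditions for uniform sets and for a single action, and a proof that no exact condition can be effective. We have not found an exact, non-effective condition for arbitrary $\mL$. Our results also exclude converse and counted programs that admit the empty word. In particular, they cover $\sigma^+$, but not the counting on $\sigma^*$ considered in~\cite{GG20}.

The decision procedures rely on tree automata and are not meant for direct implementation. The bags in Lemma~\ref{lem:tw} can be viewed as ABoxes of bounded size, like the complex nodes of the tableaux in~\cite{Ng17}. It would be useful to have a calculus that generates and caches them on demand.


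\begin{thebibliography}{99}

\bibitem{BS99}
F.~Baader and U.~Sattler. Expressive number restrictions in description logics. {\em J. Log. Comput.} 9(3), 1999.

\bibitem{BKS16}
S.~Barbieri, J.~Kari and V.~Salo. The group of reversible Turing machines. arXiv:1603.08715, 2016.

\bibitem{CEO09}
D.~Calvanese, T.~Eiter and M.~Ortiz. Regular path queries in expressive description logics with nominals. In {\em IJCAI}, 2009.

\bibitem{CKS81}
A.K.~Chandra, D.~Kozen and L.J.~Stockmeyer. Alternation. {\em J. ACM} 28(1), 1981.

\bibitem{FL79}
M.J.~Fischer and R.E.~Ladner. Propositional dynamic logic of regular programs. {\em J. Comput. Syst. Sci.} 18(2), 1979.

\bibitem{GG20}
T.~Gogacz, V.~Guti\'errez-Basulto, A.~Gutowski, Y.~Ib\'a\~nez-Garc\'ia and F.~Murlak. On finite entailment of non-local queries in description logics. arXiv:2006.16869, 2020.

\bibitem{Gr03}
F.~Grandi. On decidability of expressive description logics with composition of roles in number restrictions. arXiv:cs/0308029, 2003.

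\bibitem{GIJ17}
V.~Guti\'errez-Basulto, Y.~Ib\'a\~nez-Garc\'ia and J.C.~Jung. Number restrictions on transitive roles in description logics with nominals. In {\em AAAI}, 2017.

\bibitem{GIJ18}
V.~Guti\'errez-Basulto, Y.~Ib\'a\~nez-Garc\'ia and J.C.~Jung. Answering regular path queries over $\mathcal{SQ}$ ontologies. In {\em AAAI}, 2018.

\bibitem{HST00}
I.~Horrocks, U.~Sattler and S.~Tobies. Practical reasoning for very expressive description logics. {\em Log. J. IGPL} 8(3), 2000.

\bibitem{Ka92}
J.~Kari. The nilpotency problem of one-dimensional cellular automata. {\em SIAM J. Comput.} 21(3), 1992.

\bibitem{KO08}
J.~Kari and N.~Ollinger. Periodicity and immortality in reversible computing. In {\em MFCS}, 2008.

\bibitem{KP09}
Y.~Kazakov and I.~Pratt-Hartmann. A note on the complexity of the satisfiability problem for graded modal logics. In {\em LICS}, 2009.

\bibitem{KSZ07}
Y.~Kazakov, U.~Sattler and E.~Zolin. How many legs do I have? Non-simple roles in number restrictions revisited. In {\em LPAR}, pages 303--317, 2007.

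\bibitem{Ng16}
L.A.~Nguyen. ExpTime tableaux with global caching for graded propositional dynamic logic. {\em Fundam. Inform.} 147, 2016.

\bibitem{Ng17}
L.A.~Nguyen. ExpTime tableaux with global caching for hybrid PDL. arXiv:1705.00848, 2017.

\bibitem{SV01}
U.~Sattler and M.Y.~Vardi. The hybrid $\mu$-calculus. In {\em IJCAR}, 2001.

\bibitem{Si90}
I.~Simon. Factorization forests of finite height. {\em Theor. Comput. Sci.} 72(1), 1990.

\bibitem{Va98}
M.Y.~Vardi. Reasoning about the past with two-way automata. In {\em ICALP}, 1998.

\end{thebibliography}

\end{document}
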